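# Budgeted Simultaneous Source Location: Beating 1 − 1/e in Undirected Networks

Claude

*Autonomous unpublished manuscript*

We study how to place sources in a capacitated network, within a budget, so as to serve as much demand as possible at once. The demand served is a monotone submodular function of the sources. This gives a $(1-1/e)$-approximation, which is optimal for directed graphs unless $\mathbf{P}=\mathbf{NP}$. We show that the barrier does not hold for undirected graphs with edge capacities: we give a $0.65$-approximation that exceeds neither the budget nor any capacity. For uniform costs the algorithm is deterministic and uses $O(n^2)$ maximum flows. For arbitrary costs it is randomized and the guarantee holds in expectation. When costs are uniform and each candidate site alone can deliver the same amount of flow, the ratio improves to $3/4$. We also consider serving *all* the demand from the fewest candidate sites when these amounts differ by at most a fixed factor $\rho>1$. There we prove that the known ratio $2\rho$ is optimal unless $\mathbf{P}=\mathbf{NP}$.

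General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation Algorithms, Source Location, Submodular Maximization

## 1. INTRODUCTION

An operator who installs servers in a network can seldom change the link capacities, and usually has a fixed amount to spend. If the money is not enough to serve everyone, the natural goal is to serve as much demand as the links will carry. We call this problem *Budgeted Simultaneous Source Location* (Budgeted SSL).

Andreev et al. [Andreev et al. 2009] introduced the covering version, SSL, which asks for the cheapest set of sources that serves all demands at once. They showed that the demand served is submodular, so that the greedy algorithm has a logarithmic ratio. They also proved logarithmic hardness for both directed and undirected graphs. Their only better guarantee for general undirected graphs overloads the edges. The recent algorithm of John et al. [John et al. 2026] for the closely related label selection problem relaxes the capacities in the same sense. This raises the question of whether undirected networks are easier than directed ones when all constraints must be obeyed exactly.

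For the budgeted problem, submodularity gives the ratio $1-1/e\approx0.632$ [Nemhauser et al. 1978; Sviridenko 2004]. We know of no better bound for undirected graphs. For example, Charikar et al. [Charikar et al. 2018] meet the undirected problem as a step in placing middleboxes, and solve it by generic submodular maximization. In directed graphs the ratio is optimal unless $\mathbf{P}=\mathbf{NP}$, because the problem contains Maximum Coverage [Feige 1998].

Several other submodular problems are known to admit ratios above $1-1/e$. Examples are Maximum $k$-Vertex Cover [Ageev and Sviridenko 2004], which is a special case of our problem, welfare maximization with demand queries [Feige and Vondrák 2010], and influence maximization in undirected graphs [Khanna and Lucier 2014]. Bounds based on curvature [Conforti and Cornuéjols 1984] give nothing here, since one source can make another useless.

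The closest work to ours is by Chakrabarty et al. [Chakrabarty et al. 2013]. They call a source set *irreducible* if deleting any member lowers its flow. They prove that in an undirected graph such a set delivers at least half the sum of its members' individual flows. This gives a $2\rho$-approximation for the covering problem when the individual flows of all candidate sites are within a factor $\rho$ of one another. Our main result builds on their inequality but needs no assumption on the sites.

### 1.1 Our Contributions

We give a $0.65$-approximation for Budgeted SSL on every undirected edge-capacitated graph (Theorems 4.1 and 4.2). The algorithm reduces the cost of each site in proportion to the flow that the site could deliver alone. It runs the greedy algorithm on these discounted costs, which may overspend the true budget. It then removes redundant sources and thins the rest until the budget is met. If the remaining sources overlap little, the discounts were small and little thinning is needed. If they overlap a great deal, we show that thinning loses little flow.

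When costs are uniform and all sites have the same individual flow, we obtain the ratio $3/4$, together with an asymptotically tight bound on the demand that $k$ sources can always serve (Theorem 5.1).

We then mark the limits of these results. The ratio $1-1/e$ is again optimal if edges are directed, if vertices have capacities, or if only the flow added to a preinstalled source is counted (Theorem 6.2). For the covering problem we show that $2\rho$ is the exact approximation threshold for each fixed $\rho>1$ (Theorem 6.3). Both statements assume $\mathbf{P}\ne\mathbf{NP}$.

## 2. PROBLEM STATEMENT

An instance consists of an undirected graph $G=(V,E)$ on $n$ vertices, nonnegative edge capacities, nonnegative demands $d(v)$, a set $N\subseteq V$ of *sites* with positive costs $c(v)$, and a budget $B$. All numbers are rational, and $N=V$ is allowed. We extend $c$ and $d$ to sets by summation.

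For $S\subseteq V$, let $f(S)$ be the largest amount of single-commodity flow that sources at $S$ can deliver within the capacities, when each vertex $v$ consumes at most $d(v)$. We seek $S\subseteq N$ with $c(S)\le B$ that maximizes $f(S)$, and we write $\mathsf{OPT}$ for the optimal value. With *uniform costs* the constraint is $|S|\le k$. Sources have unlimited supply. A server with limited output can be modeled by attaching its site to the network through an edge of that capacity.

Add a sink $t$, joined to each $v$ by an edge of capacity $d(v)$. For $X\subseteq V$, let $\kappa(X)$ be the capacity of the edges of this enlarged graph with exactly one end in $X$. The Max-Flow/Min-Cut Theorem gives

$$f(S)=\min\{\kappa(X): S\subseteq X\subseteq V\}.$$

The function $f$ is monotone and submodular [Andreev et al. 2009], and $f(\emptyset)=0$. We write $f(v\mid S)=f(S+v)-f(S)$ and call $f(v)=f(\{v\})$ the *strength* of $v$. The total strength and the *overlap* of $S$ are

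$$r(S)=\sum_{v\in S}f(v),\qquad \omega(S)=r(S)-f(S)\ge0 .$$

A set $S$ is *irreducible* if $f(S-s)<f(S)$ for all $s\in S$. By submodularity, subsets of irreducible sets are irreducible. To *prune* a set, we scan its members once and delete each one whose removal leaves the current value unchanged. The result has the same value, and by submodularity it is irreducible.

## 3. THINNING IRREDUCIBLE SOURCE SETS

### 3.1 A Cut Inequality

Our algorithms use undirectedness only through the next lemma. It is the inequality of [Chakrabarty et al. 2013], in a form that retains the terms $f(S-s)$. We claim no novelty for it and include a proof for completeness. For three sets, inequality (2) below is a classical one [Lovász 1979].

LEMMA 3.1. *If $S$ is irreducible and $m=|S|\ge2$, then*

$$\sum_{s\in S}f(S-s)\ \ge\ r(S)+(m-2)f(S).\tag{1}$$

*Equivalently, $\sum_{s\in S}\omega(S-s)\le(m-2)\,\omega(S)$. In particular, $r(S)\le2f(S)$.*

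PROOF. For each $s\in S$, choose $X_s$ with $S-s\subseteq X_s\subseteq V$ and $\kappa(X_s)=f(S-s)$. Since $f(S-s)<f(S)$, we have $s\notin X_s$. Give each vertex $u\in V+t$ the label $L(u)=\{s\in S:u\notin X_s\}$. Then $L(s)=\{s\}$ for $s\in S$, and $L(t)=S$. Define

$$P_s=\{u:L(u)=\{s\}\}\quad(s\in S),\qquad Y_j=\{u:|L(u)|\le j\}\quad(2\le j\le m-1).$$

None of these sets contains $t$. Since $s\in P_s$ and $S\subseteq Y_j$, we have $\kappa(P_s)\ge f(s)$ and $\kappa(Y_j)\ge f(S)$. So (1) follows from

$$\sum_{s\in S}\kappa(X_s)\ \ge\ \sum_{s\in S}\kappa(P_s)+\sum_{j=2}^{m-1}\kappa(Y_j).\tag{2}$$

We check (2) one edge at a time. Let the ends of an edge have labels $L$ and $L'$, of sizes $a\le b$. The edge is counted $|L\,\triangle\,L'|\ge b-a$ times on the left. If $L=L'$, it is not counted on the right. Otherwise there are four cases.

- If $a\ge2$, it is counted $b-a$ times on the right.
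- If $a=1$ and $b\ge2$, it is counted $1+(b-2)=b-a$ times.
- If $a=b=1$, it is counted twice, and $|L\,\triangle\,L'|=2$.
- If $a=0$, it is counted once when $b=1$ and $b-2$ times when $b\ge2$.

This proves (2). The equivalent form follows from $\sum_s r(S-s)=(m-1)r(S)$. The last claim follows from $f(S-s)\le f(S)$. □

### 3.2 The Thinning Lemma

For a general monotone submodular function, keeping a random fraction $q$ of a set guarantees only a fraction $q$ of its value. For an irreducible source set we can say more, because the overlap shrinks quadratically. Define

$$\Phi(A,q)=q\,r(A)-q^2\omega(A)=q^2f(A)+q(1-q)\,r(A).$$

LEMMA 3.2. *Let $A$ be irreducible, with $|A|=m$.*

(a) *If $J$ contains each member of $A$ independently with probability $q$, then $\mathbf{E}[f(J)]\ge\Phi(A,q)$.*

(b) *For $1\le k\le m$, a set $J\subseteq A$ with $|J|=k$ and $f(J)\ge\Phi(A,k/m)$ can be found deterministically with $O(m^2)$ evaluations of $f$.*

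PROOF. Both claims are immediate for $m\le1$, so assume $m\ge2$.

(a) Let $\omega_j$ be the average overlap of the $j$-element subsets of $A$. Then $\omega_0=\omega_1=0$. All subsets of $A$ are irreducible, so Lemma 3.1 gives $\omega_{j-1}\le\frac{j-2}{j}\,\omega_j$ for $2\le j\le m$. Hence

$$\omega_j\le\frac{j(j-1)}{m(m-1)}\,\omega(A)\qquad(0\le j\le m).$$

Given its size, $J$ is a uniformly random subset, and $\mathbf{E}[|J|(|J|-1)]=q^2m(m-1)$. Thus $\mathbf{E}[\omega(J)]\le q^2\omega(A)$. The claim follows because $\mathbf{E}[r(J)]=q\,r(A)$.

(b) For $k=1$, take the strongest member of $A$. For $k\ge2$ and a set $S\subseteq A$ of size $j\ge k$, put

$$\Psi(S)=\frac kj\,r(S)-\frac{k(k-1)}{j(j-1)}\,\omega(S).$$

If $j>k$, Lemma 3.1 shows that the average of $\Psi(S-s)$ over $s\in S$ is at least $\Psi(S)$. Starting from $A$, we can therefore delete members one at a time without decreasing $\Psi$, until a set $J$ of size $k$ remains. Then $f(J)=\Psi(J)\ge\Psi(A)\ge\Phi(A,k/m)$, where the last step uses $\frac{k-1}{m-1}\le\frac km$. □

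## 4. BUDGETED SOURCE LOCATION ON GENERAL UNDIRECTED GRAPHS

THEOREM 4.1. *Budgeted SSL with uniform costs on undirected edge-capacitated graphs has a deterministic $0.65$-approximation that uses $O(n^2)$ maximum flow computations.*

THEOREM 4.2. *Budgeted SSL with arbitrary costs on undirected edge-capacitated graphs has a randomized polynomial-time algorithm whose output always costs at most $B$ and has expected value at least $0.65\cdot\mathsf{OPT}$.*

Section 4.1 shows how to find an irreducible set that thins well. Sections 4.2 and 4.3 derive the two theorems.

### 4.1 The Discounted Greedy Algorithm

We scale the costs so that the budget is $1$. We also guess a target value $W\le\mathsf{OPT}$ and scale the capacities and demands so that $W=1$. In this subsection costs may be zero.

The algorithm appears in Figure 1. Subtracting a structured term from the costs is in the spirit of the local ratio method [Bar-Yehuda and Even 1985]. Rewarding overlap is familiar from non-oblivious local search [Khanna et al. 1998].

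> **Algorithm Discounted-Greedy**$(N,f,c)$
>
> (1) Set $c'(v)=\max\{0,\ c(v)-f(v)/2\}$ for each $v\in N$.
>
> (2) Let $T=\{v\in N:c'(v)=0\}$, and initialize $S=T$.
>
> (3) While $c'(S)<0.62$, $f(S)<1$ and $S\ne N$, add to $S$ a site $v\in N\setminus S$ maximizing $f(v\mid S)/c'(v)$.
>
> (4) Prune $S$ to an irreducible set $A$.
>
> (5) Output $A$ and $q$, where $q=1$ if $c(A)\le1$ and $q=1/c(A)$ otherwise.

Fig. 1. Finding a set to thin, with budget and target scaled to 1

LEMMA 4.3. *Suppose that every site costs at most $1/10$, and that some $O\subseteq N$ has $c(O)\le1$ and $f(O)\ge1$. Then the output satisfies $q\,c(A)\le1$ and $\Phi(A,q)\ge0.652$.*

PROOF. The first claim holds by the choice of $q$. We prove the second in three steps.

*The greedy phase.* Let $u=\max\{0,1-f(T)\}$. By submodularity, $r(O\setminus T)\ge u$. Every site outside $T$ receives its full discount, so

$$c'(O)=c(O\setminus T)-\tfrac12\,r(O\setminus T)\le1-u/2 .$$

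In each iteration of step (3), we have $\sum_{o\in O\setminus S}f(o\mid S)\ge1-f(S)>0$. The chosen site $v$ therefore satisfies

$$f(v\mid S)\ \ge\ \frac{c'(v)}{1-u/2}\,\bigl(1-f(S)\bigr).$$

By induction, using $1-x\le e^{-x}$, the following holds throughout step (3):

$$1-f(S)\ \le\ u\exp\Bigl(-\frac{2c'(S)}{2-u}\Bigr).\tag{3}$$

Now let $S$ be the final set, and put $C=\max\{c'(S),0.62\}$. No site costs more than $1/10$, so $0.62\le C\le0.72$. Define

$$\psi(C)=\min_{0\le z\le1}\Bigl[1-z\exp\Bigl(-\frac{2C}{2-z}\Bigr)\Bigr].$$

Either $f(S)\ge1$, which includes the case $S=N$, or $C=c'(S)$ and (3) applies. In both cases

$$f(A)=f(S)\ge\psi(C).\tag{4}$$

*A numerical bound.* We claim that for $0.62\le C\le0.72$,

$$\psi(C)\ge0.708\qquad\text{and}\qquad(1+C)^2\le1.348\,\bigl(\psi(C)+2C\bigr).\tag{5}$$

The function $\psi$ is nondecreasing and concave, being a minimum of such functions, and $(1+C)^2$ is convex. So it suffices to check the two endpoints.

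Put $s=\sqrt{C^2+4C}$. The function $\ln z-2C/(2-z)$ is concave on $(0,2)$, and its derivative vanishes at $z=2+C-s$. At both endpoints this point lies in $(0,1)$, so

$$1-\psi(C)=(2+C-s)\,e^{-(s+C)/2}.$$

This equals $0.2918\ldots$ at $C=0.62$ and $0.2432\ldots$ at $C=0.72$. Hence $\psi(0.62)\ge0.708$ and $\psi(0.72)\ge0.756$. Claim (5) follows from

$$1.62^2=2.6244<1.348\cdot1.948,\qquad 1.72^2=2.9584<1.348\cdot2.196 .$$

*The thinning phase.* If $c(A)\le1$, then $\Phi(A,1)=f(A)\ge0.708$. Suppose instead that $c(A)>1$. Every site has $c(v)\le c'(v)+f(v)/2$, and $c'(A)\le C$. Therefore

$$1/q=c(A)\le C+r(A)/2 .$$

So $r(A)\ge2(1/q-C)$: the more we have overspent, the larger the total strength must be. Substituting into $\Phi$ and minimizing the resulting quadratic over $q$ gives

$$\begin{aligned}\Phi(A,q)&\ge q^2f(A)+2(1-q)(1-qC)\\&=2-2(1+C)\,q+\bigl(f(A)+2C\bigr)q^2\\&\ge2-\frac{(1+C)^2}{f(A)+2C}.\end{aligned}$$

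By (4) and (5), this is at least $2-1.348=0.652$. □

### 4.2 Uniform Costs

PROOF OF THEOREM 4.1. First run the ordinary greedy algorithm. Its value $W_0$ is at least $(1-(1-1/k)^k)\,\mathsf{OPT}$ [Nemhauser et al. 1978]. For $k\le10$ this factor is at least $1-0.9^{10}>0.65$, and we are done. We are also done if $W_0=0$.

Otherwise $k>10$ and $0<W_0\le\mathsf{OPT}\le2W_0$. Try every target $W=1.003^iW_0\le2W_0$, for $i=0,1,\dots$. There are constantly many targets, and one of them lies in $[\mathsf{OPT}/1.003,\ \mathsf{OPT}]$.

For each target, run Discounted-Greedy with all costs equal to $1/k$. If $|A|\le k$, keep $A$. If not, then $q=k/|A|$, and we thin $A$ to $k$ sites by Lemma 3.2(b). Return the best set found. By Lemma 4.3, its value is at least $(0.652/1.003)\,\mathsf{OPT}\ge0.65\cdot\mathsf{OPT}$. Each run evaluates $f$ on $O(n^2)$ sets, and each evaluation is one maximum flow. □

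### 4.3 Dealing with Arbitrary Costs

We combine Lemma 4.3 with two standard tools: partial enumeration [Sviridenko 2004] and randomized pipage rounding [Ageev and Sviridenko 2004; Calinescu et al. 2011]. The enumeration makes the exponent of the running time very large, and we do not try to reduce it.

PROOF OF THEOREM 4.2. Let $h=10^4$. We try all affordable sets of at most $h$ sites, so we may assume that $\mathsf{OPT}>0$ and that an optimal set $O$ has more than $h$ sites. Order $O$ so that each site has the largest marginal value given its predecessors, and let $H$ consist of the first $h$ sites. By submodularity, $f(o\mid H)\le f(H)/h$ for every $o\in O\setminus H$, and $\mathsf{OPT}\le n f(H)$. We guess $H$ by enumeration.

Form a new instance with budget $B'=B-c(H)>0$ and site set

$$N'=H\cup\{v\in N\setminus H:\ c(v)\le B'/10,\ \ f(v\mid H)\le f(H)/h\}.$$

In this instance the sites of $H$ cost zero. The other costs and the function $f$ are unchanged.

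At most nine members of $O\setminus H$ cost more than $B'/10$. So $O'=O\cap N'$ is affordable in the new instance, and $f(O')\ge(1-9/h)\,\mathsf{OPT}$. One of the $O(\log n)$ targets $W=1.001^if(H)\le nf(H)$ lies in $[f(O')/1.001,\ f(O')]$. For this target, Lemma 4.3 gives $A$ and $q$ with

$$q\,c(A\setminus H)\le B',\qquad \Phi(A,q)\ge0.652\,W .$$

For $x\in[0,1]^{N'}$, let $F(x)$ be the expected value of $f$ on a set that contains each $v$ independently with probability $x_v$. Set $x_v=1$ on $H$, $x_v=q$ on $A\setminus H$, and $x_v=0$ elsewhere. Under the original costs, $\sum_v c(v)x_v\le B$. Lemma 3.2(a) and monotonicity give $F(x)\ge0.652\,W$.

While $x$ has two fractional coordinates $a$ and $b$, consider the line through $x$ in the direction $\mathbf e_a/c(a)-\mathbf e_b/c(b)$. The cost is constant on this line. The function $F$ is multilinear and has nonpositive mixed second derivatives, so it is convex on the segment where the line meets the unit cube. Move $x$ to a random endpoint of this segment, with probabilities that preserve the mean of $x$. One more coordinate becomes integral, and $\mathbf{E}[F(x)]$ does not decrease.

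When at most one fractional coordinate remains, take the set $\{v:x_v=1\}$. It contains $H$ and costs at most $B$. Dropping the fractional site loses at most $f(H)/h\le\mathsf{OPT}/h$. The expected value is therefore at least

$$\Bigl(\frac{0.652\,(1-9/h)}{1.001}-\frac1h\Bigr)\mathsf{OPT}\ \ge\ 0.65\cdot\mathsf{OPT}.$$

Every guess with $c(H)<B$ and $f(H)>0$ yields an affordable set, and we return the best set found. □

## 5. BUDGETED SOURCE LOCATION WITH EQUAL STRENGTHS

Suppose that all sites have the same strength. This happens, for instance, when we place identical servers and the network can absorb the full output of any one of them running alone. In this case pruning and thinning suffice.

THEOREM 5.1. *Suppose that the graph is undirected, costs are uniform, and every site has strength $\sigma>0$. Let $D=f(N)$ and $x=\min\{2,\ k\sigma/D\}$. With $O(n^2)$ maximum flows we can find at most $k$ sites that serve at least $(x-x^2/4)\,D$. This is a $3/4$-approximation.*

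PROOF. Prune $N$ to an irreducible set $A$, so that $f(A)=D$. If $|A|\le k$, output $A$. This suffices because $x-x^2/4\le1$.

Otherwise let $R=r(A)=|A|\sigma$. By Lemma 3.1, $k\sigma<R\le2D$, so $x=k\sigma/D$. Lemma 3.2(b) finds $k$ sites of value at least

$$k\sigma-(k\sigma)^2\,\frac{R-D}{R^2}\ \ge\ k\sigma-\frac{(k\sigma)^2}{4D}=\Bigl(x-\frac{x^2}4\Bigr)D,$$

where we used $(R-2D)^2\ge0$. Finally, $\mathsf{OPT}\le\min\{x,1\}\,D$, and $x-x^2/4\ge\frac34\min\{x,1\}$ for $0\le x\le2$. □

The function $x-x^2/4$ cannot be improved. Apply Lemma 6.1 below to the complete graph on $m$ vertices with unit weights. Then $\sigma=2(m-1)$, $D=m(m-1)$ and $x=2k/m$. Any $k$ sites serve the fraction $x-\frac{k(k-1)}{m(m-1)}$ of $D$, which tends to $x-x^2/4$ as $m$ grows with $x$ fixed.

## 6. INAPPROXIMABILITY RESULTS

### 6.1 Lower Bounds for the Budgeted Problem

Our undirected reductions use the following network. The idea of nearly saturating edges with a background flow comes from the gadget of Swamy and Pál in [Andreev et al. 2009, Lemma 3.5].

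Let $(N,\mathcal E)$ be a hypergraph whose hyperedges $e$ have at least two members and weights $w_e>0$. The network has the vertices of $N$, a hub $z_e$ for each hyperedge, and one more vertex $y$. Join $z_e$ to each member of $e$ with capacity $w_e$, and to $y$ with capacity $(|e|-2)w_e$. Each $v\in N$ has demand $d(v)=\sum_{e\ni v}w_e$, which we view as one *share* of size $w_e$ for each $e\ni v$. All other demands are zero.

LEMMA 6.1. *For every $S\subseteq N$,*

$$f(S+y)=\sum_{e\in\mathcal E}(|e|-2)\,w_e+2\sum_{e:\,e\cap S\ne\emptyset}w_e .$$

PROOF. We route each hyperedge separately. If $e$ misses $S$, then $y$ serves $|e|-2$ of its shares through $z_e$. If $e$ contains some $s\in S$, then $s$ serves its own share and sends $w_e$ to $z_e$. Together with the flow from $y$, this serves the other $|e|-1$ shares. The total is the stated amount. The cut $X=S\cup\{y\}\cup\{z_e:e\cap S\ne\emptyset\}$ has the same capacity. □

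THEOREM 6.2. *For every $\epsilon>0$, each of the following variants of Budgeted SSL is **NP**-hard to approximate within $1-1/e+\epsilon$, even with uniform costs:*

(a) *the graph is directed;*

(b) *the graph is undirected, and vertices also have capacities, which limit the flow entering them;*

(c) *the graph is undirected, a source $y$ is already installed, and the objective is $f(S+y)-f(y)$.*

PROOF. Maximum Coverage is **NP**-hard to approximate within $1-1/e+\epsilon$ [Feige 1998]. In each reduction the sites are the sets.

For (a), give each element unit demand and a unit-capacity arc from each set containing it. For (b), make these arcs undirected and give each element vertex capacity one. In both cases all flow must first enter a covered element, and each covered element accounts for one unit. So the value of $S$ is the number of covered elements.

For (c), duplicate every set, so that each element lies in at least two sets. View each element as the hyperedge of the sets containing it, with weight one. By Lemma 6.1, the objective is twice the number of covered elements. □

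Part (c) explains why Section 4.3 gives the guessed sites cost zero instead of passing to the marginal function $f(\,\cdot\mid H)$. That function can be an arbitrary coverage function.

If the hypergraph is a graph, then $y$ plays no role, and $f(S)$ is twice the weight of the edges touched by $S$. Undirected Budgeted SSL thus contains Maximum $k$-Vertex Cover, which is Unique-Games-hard to approximate within $0.93$ [Austrin and Stanković 2019].

The usual tight example for the ordinary greedy algorithm also has this form. Take vertices $o_i,s_i,p_i$ for $1\le i\le k$. Give edge $o_is_j$ weight $(1-1/k)^{j-1}/k$ and edge $o_ip_i$ weight $(1-1/k)^k$. Greedy may choose $s_1,\dots,s_k$ in turn, and so obtain only the fraction $1-(1-1/k)^k$ of the value of $\{o_1,\dots,o_k\}$. Hence Theorem 4.1 does require a different algorithm.

### 6.2 A Tight Lower Bound for the Covering Problem

Now suppose that $f(N)=d(V)$, and that we want the fewest sites that serve all the demand. An instance has *spread* at most $\rho$ if the strengths of its sites are within a factor $\rho$ of one another.

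Pruning $N$ gives a feasible set $A$ with $r(A)\le2d(V)$, while every feasible set $S$ has $r(S)\ge d(V)$. So $A$ is a $2\rho$-approximation [Chakrabarty et al. 2013]. We show that this constant is optimal.

THEOREM 6.3. *For all fixed $\rho>1$ and $\epsilon>0$, it is **NP**-hard to approximate undirected SSL with a given set of sites, uniform costs and spread at most $\rho$ within $2\rho-\epsilon$.*

PROOF. We may assume that $\rho$ is rational. Fix a small rational $\delta$ with $0<\delta\le\rho-1$. Dinur et al. [Dinur et al. 2005] prove that, for some constant $K\ge3$, it is **NP**-hard to distinguish two kinds of $K$-uniform hypergraphs on $m$ vertices. A *yes* instance has a vertex cover of size at most $\delta m$. In a *no* instance, every vertex cover has size at least $(1-\delta)m$.

Find a maximal matching $M$, and let $N_0$ be the set of vertices it covers. Since $N_0$ is a vertex cover, we may assume $|N_0|\ge(1-\delta)m$, as otherwise the answer is *yes*. Let $\mathcal E$ be the set of hyperedges contained in $N_0$. In a *yes* instance, $(N_0,\mathcal E)$ has a cover of size at most $\delta m$. In a *no* instance, all its covers have size at least $(1-2\delta)m$, because adding the discarded vertices to one gives a cover of the original hypergraph.

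Give the hyperedges of $M$ weight $1$ and the others weight $\delta/|\mathcal E|$, and build the network of Lemma 6.1. Then $1\le d(v)\le1+\delta$ for $v\in N_0$. Attach $\lceil d(N_0)/(2\rho)\rceil$ new leaves to $y$, each with no demand and an edge of capacity $2\rho$. The sites are these leaves and the vertices of $N_0$.

We check the spread. A vertex $v\in N_0$ can serve its own share and one other share of every hyperedge containing it, and $\kappa(\{v\})=2d(v)$. Its strength is therefore $2d(v)\in[2,2\rho]$. For large $m$, we have $f(y)\ge(K-2)|M|\ge2\rho$, so every leaf has strength $2\rho$.

The leaves together can supply $d(N_0)$ units to $y$, and so they act as a source at $y$. By Lemma 6.1, the leaves and any vertex cover of $(N_0,\mathcal E)$ serve all the demand. A *yes* instance thus has a solution of size at most

$$\delta m+\frac{(1+\delta)m}{2\rho}+1 .$$

Conversely, if a set $S$ of sites serves all the demand, so does $(S\cap N_0)+y$. By Lemma 6.1, $S\cap N_0$ is then a vertex cover. So every solution in a *no* instance has size at least $(1-2\delta)m$. For small $\delta$ and large $m$, the ratio of the two bounds exceeds $2\rho-\epsilon$. □

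## 7. CONCLUSIONS

Unless $\mathbf{P}=\mathbf{NP}$, Budgeted SSL is strictly easier to approximate in undirected edge-capacitated networks than in directed ones, even when the budget and all capacities are obeyed exactly. We obtain the ratio $0.65$ in general, and $3/4$ for uniform costs and equal strengths. The algorithms use only values of $f$, so they apply to every monotone submodular function with $f(\emptyset)=0$ that satisfies (1) on its irreducible sets. For the covering problem with fixed spread $\rho>1$, the approximation threshold is exactly $2\rho$.

We have not determined the threshold for the budgeted problem. It is at least $0.65$, and at most $0.93$ under the Unique Games hypothesis. It remains open whether $3/4$ can be reached for sites of unequal strength, and whether $1-1/e$ can be beaten when the sources must be independent in a given matroid.
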